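\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Lp}{L_{\varphi}}
\newcommand{\LF}{L_{\mathcal{F}}}
\newcommand{\Rp}{R_{\varphi}}
\newcommand{\Rpt}{\tilde{R}_{\varphi}}
\newcommand{\fnt}{\tilde{f}_n}

\title{A Short Proof of the Excess Risk Bound\\ for Cause-Effect Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lopez-Paz, Muandet, Sch\"olkopf
and Tolstikhin (2015), which bounds the excess risk of a classifier trained on
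the kernel mean embeddings of $n$ labeled samples. The proof is one induction.
It starts from the Rademacher average of the hypothesis class and trades its
terms, one by one, for the losses on the observed samples. It requires no
concentration inequality for embeddings and no union bound, and each of its
three ingredients is proved here in a few lines. The resulting bound is smaller
than the original in every term. Furthermore, it has no factor $\log n$, as
those authors conjectured, and the term that depends on the sizes of the
samples has the optimal constant.
\end{abstract}

\section{Introduction}

Deciding from observations alone whether $X$ causes $Y$ or $Y$ causes $X$ is
impossible without some prior knowledge. One source of such knowledge is a
collection of other pairs of variables whose causal direction is known.
\citet{LMST15} turn this idea into a learning algorithm: represent the sample
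$S_i$ from the $i$-th pair by a point in a Hilbert space, and fit a classifier
to the $n$ labeled points. Their main result (Theorem~3 there) bounds the excess
risk of this classifier. It has to account for two limitations of the learner,
who sees only $n$ distributions, and only $n_i$ draws from the $i$-th of them.
In this article we account for both in a single elementary argument.

\subsection{Prior Art}

The original proof, which is repeated in \citet[Theorem~7.3]{LP16}, treats the
two limitations separately. First, it quotes a uniform deviation bound
\citep[Theorem~4.1]{BBL05}, which rests on the bounded differences inequality
\citep{McD89}, symmetrization, and the contraction principle \citep{LT91}.
Second, it proves a tail bound for each empirical embedding. This takes the dual
form of the Hilbert norm, bounded differences and symmetrization once more, and
the Rademacher complexity of a Hilbert ball. Third, it joins the resulting $n+1$
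events by a union bound. This step leaves the condition $\log n/n_i\to0$ for
consistency. \citeauthor{LMST15} conjectured that the condition is unnecessary,
and suggested that bounded differences could remove it.

Passing from empirical to exact embeddings through a tail bound is the usual
strategy for two-stage sampling, both in regression \citep{Szabo15} and for
support vector machines \citep{Fiedler24,Fiedler26}. For instance, the oracle
inequality of \citet{Fiedler26} invokes such a bound for each sample, with
failure probability proportional to $1/n$. \citet{TSM17} sharpen the tail bound
itself, which leaves the first and third steps in place. Closer to our viewpoint,
\citet{Blanchard21} regard a whole sample as one example and apply the classical
Rademacher analysis. In that result of theirs, the risk and the Rademacher
average refer to empirical distributions, whereas here both refer to the
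unobserved ones.

Our main device comes from online learning. \citet{RSS12} bound regret using
potentials in which a supremum is taken over past losses plus future Rademacher
terms. The process \eqref{eq:V} below is an adaptation of their random playout
potentials.

\subsection{Our Contribution}

We show that one such process starts at the Rademacher complexity, ends above
the excess risk, and has bounded steps with a small drift. This has three
advantages. First, the error of the embeddings enters only through the drift, so
a variance computation replaces the whole second step above. Second, the three
general theorems behind the first step give way to Hoeffding's lemma and an
inequality about a single example. Third, there is only one bad event, so the
union bound disappears, and with it the factor $\log n$. No result from the
works above is assumed.

Section~\ref{sec:embeddings} computes the mean error of an empirical embedding.
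Section~\ref{sec:theory} states the risk bound and deduces the original theorem
from it. Section~\ref{sec:dependent} gives a variant for dependent samples. The
complete proof of the risk bound occupies Sections~\ref{proof:variance}
to~\ref{proof:main}. Table~\ref{table:notation} collects the symbols.

\begin{table}[h]\small
\centering
\begin{tabular}{|l|l|}
\hline
$\M$ & Mother distribution of the labeled measures $(P_i,l_i)$\\ \hline
$S_i$, $P_{S_i}$ & Sample of size $n_i$ from $P_i$, and its empirical measure\\ \hline\hline
$h_i$, $\hat h_i$ & The embeddings $\mu_k(P_i)$ and $\mu_k(P_{S_i})$\\ \hline
$w_i$, $\hat w_i$ & The examples $(h_i,l_i)$ and $(\hat h_i,l_i)$\\ \hline\hline
$\Fk$, $R_n(\Fk)$ & Hypothesis class, and its Rademacher complexity\\ \hline
$\ell_f$, $B$ & Loss of $f\in\Fk$, and its upper bound\\ \hline
$\Rp(f)$, $\Rpt(f)$ & Expected and sample-based risks\\ \hline
\end{tabular}
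\caption{Symbols used in this article.}
\label{table:notation}
\end{table}

\section{The Mean Error of Kernel Mean Embeddings}\label{sec:embeddings}

Throughout, $k$ is a continuous positive-definite kernel on a separable
topological space $\Z$, with $\sup_z k(z,z)\le1$. We write $\Hk$ for its
reproducing kernel Hilbert space and $\|\cdot\|$ for the norm of $\Hk$. A Borel
probability measure $P$ and a sample $S=\{z_j\}_{j=1}^m$ have the embeddings
\[
\mu_k(P)=\int_\Z k(z,\cdot)\,\mathrm{d}P(z),\qquad
\mu_k(P_S)=\frac1m\sum_{j=1}^m k(z_j,\cdot).
\]
Both lie in the unit ball, because $\|k(z,\cdot)\|^2=k(z,z)$. The following
standard estimate is all that we need to know about their distance.

\begin{lemma}\label{lemma:variance}
If $S\sim P^m$, then
$\E\|\mu_k(P_S)-\mu_k(P)\|\le\sqrt{\E_{z\sim P}[k(z,z)]/m}\le1/\sqrt m$.
\end{lemma}
\begin{proof}In Section~\ref{proof:variance}.\end{proof}

\section{Distribution Classification, One Sample at a Time}\label{sec:theory}

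The model and the hypotheses are those of \citet[Theorem~3]{LMST15}:
\begin{enumerate}
\item The pairs $(P_1,l_1),\dots,(P_n,l_n)$ are i.i.d.\ from a \emph{Mother
distribution} $\M$. Here $P_i$ is a Borel probability measure on $\Z$, and
$l_i\in\{-1,+1\}$ encodes a causal direction.
\item Given these pairs, samples $S_i\sim P_i^{n_i}$ of prescribed sizes are
drawn independently. We set $h_i=\mu_k(P_i)$ and $\hat h_i=\mu_k(P_{S_i})$. The
learner observes $\hat w_i=(\hat h_i,l_i)$ in place of $w_i=(h_i,l_i)$.
\item The class $\Fk$ consists of $\LF$-Lipschitz functionals
$f\colon\Hk\to\R$. All suprema over $f$ or $g$ range over $\Fk$.
\item The cost $\varphi\colon\R\to\R^+$ is $\Lp$-Lipschitz, with
$\varphi(t)\ge\mathbf{1}_{t>0}$. The loss $\ell_f(h,l)=\varphi(-lf(h))$ is at
most $B$ for all $f\in\Fk$, $h\in\Hk$ and $l\in\{-1,+1\}$.
\end{enumerate}
With $\sigma_1,\dots,\sigma_n$ uniform random signs, independent of each other
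and of the data, define\footnote{Section~\ref{sec:measurability} checks that the
expectations in this article are well defined.}
\[
\Rp(f)=\E\,\ell_f(w_1),\qquad
\Rpt(f)=\frac1n\sum_{i=1}^n\ell_f(\hat w_i),\qquad
R_n(\Fk)=\E\sup_f\frac1n\Bigl|\sum_{i=1}^n\sigma_if(h_i)\Bigr|.
\]
Let $f^*$ and $\fnt$ minimize $\Rp$ and $\Rpt$ over $\Fk$, respectively. The
quantity to be bounded is the \emph{excess risk} $\Rp(\fnt)-\Rp(f^*)$. We proceed
in two parts: \S\ref{sec:one} concerns one example, and \S\ref{sec:many} passes
to $n$ of them.

\subsection{Two Inequalities for a Single Example}\label{sec:one}

The first inequality is the lemma of \citet{Hoeffding63}.

\begin{lemma}\label{lemma:hoeffding}
If a random variable $\xi$ takes values in an interval of length $2b$, then
$\E e^{\lambda\xi}\le e^{\lambda\E\xi+\lambda^2b^2/2}$ for all $\lambda\in\R$.
\end{lemma}
\begin{proof}In Section~\ref{proof:hoeffding}.\end{proof}

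The second trades a centered loss for a Rademacher term inside a supremum,
whatever else the supremum contains. Its proof combines the independent copy of
symmetrization with the use of two functions at once, familiar from proofs of
the contraction principle \citep{MZ03,Maurer16}.

\begin{lemma}\label{lemma:trade}
Let $w=(h,l)$ be distributed as $w_1$, and let $\sigma$ be an independent
uniform sign. For every bounded $u\colon\Fk\to\R$,
\[
\E\sup_f\bigl[u(f)+\Rp(f)-\ell_f(w)\bigr]
\le\E\sup_f\bigl[u(f)+2\Lp\sigma f(h)\bigr].
\]
\end{lemma}
\begin{proof}In Section~\ref{proof:trade}.\end{proof}

\subsection{From a Single Example to the Excess Risk}\label{sec:many}

Using the three lemmas once for each $S_i$ yields our main result.

\begin{theorem}\label{thm:main}
Under assumptions 1--4, for every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\Rp(\fnt)-\Rp(f^*)\le2\Lp R_n(\Fk)+2B\sqrt{\frac{\log(1/\delta)}{2n}}
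+\frac{2\Lp\LF}{n}\sum_{i=1}^n\frac1{\sqrt{n_i}}.
\end{equation}
\end{theorem}
\begin{proof}In Section~\ref{proof:main}.\end{proof}

\begin{corollary}[Theorem 3 of \citealp{LMST15}]\label{cor:original}
Under assumptions 1--4, for every $\delta\in(0,1)$, with probability at least
$1-\delta$,
\begin{multline}\label{eq:original}
\Rp(\fnt)-\Rp(f^*)\le4\Lp R_n(\Fk)+2B\sqrt{\frac{\log(2/\delta)}{2n}}\\
+\frac{4\Lp\LF}{n}\sum_{i=1}^n
\left(\sqrt{\frac{\E_{z\sim P_i}[k(z,z)]}{n_i}}
+\sqrt{\frac{\log(2n/\delta)}{2n_i}}\right).
\end{multline}
\end{corollary}
\begin{proof}
Since $\log(2n/\delta)\ge\log2>1/2$, we have $4\sqrt{\log(2n/\delta)/2}>2$. So
each of the three terms in \eqref{eq:main} is at most its counterpart in
\eqref{eq:original}.
\end{proof}

By Theorem~\ref{thm:main}, if $R_n(\Fk)\to0$ then the excess risk tends to zero
in probability as $n$ and $\min_in_i$ tend to infinity, at any relative speed.
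This confirms the conjecture recalled in the introduction. Moreover, the
constant $2$ in the last term of \eqref{eq:main} cannot be lowered, as one sees
by letting $n\to\infty$ in the next result.

\begin{theorem}\label{thm:sharp}
Let $k(z,z')=\exp(-\gamma\|z-z'\|_2^2)$ on $\Z=\R^2$, with $\gamma>0$, and let
$\varphi(t)=\max(0,1+t)$. Fix an integer $m\ge1$ and $0<a<2/\sqrt m$. There are
$\M$ and $\Fk$, with $\Lp=\LF=1$ and $B=3$, such that for every $n$ and
$n_1=\dots=n_n=m$ we have $R_n(\Fk)\le a/\sqrt n$ and, with probability one,
$\Rp(\fnt)-\Rp(f^*)=a$.
\end{theorem}
\begin{proof}In Section~\ref{proof:sharp}.\end{proof}

\section{Extensions to Dependent Samples}\label{sec:dependent}

A union bound has the merit of being indifferent to dependence between the
samples. The following variant shows that \eqref{eq:original} can also be
recovered, still without the factor $\log n$, when the usual two-stage model is
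relaxed in this direction.

\begin{theorem}\label{thm:dependent}
In assumption 2, suppose only that each $S_i$ has law $P_i^{n_i}$ given the pairs
$\{(P_j,l_j)\}_{j=1}^n$. The samples may depend on each other, and their sizes
may be functions of the pairs. Then \eqref{eq:original} holds with probability
at least $1-\delta$, even with $\log(2/\delta)$ in place of $\log(2n/\delta)$.
\end{theorem}
\begin{proof}In Section~\ref{proof:dependent}.\end{proof}

\section{Future Work}

Two questions remain. The first is whether a localized form of the process
\eqref{eq:V} gives equally short proofs of fast rates under margin conditions on
$\M$. The second is whether moving the embedding error into the drift also
removes the union bound over samples from the oracle inequalities for
regularized kernel machines.

\begin{thebibliography}{99}\small

\bibitem[Azuma(1967)]{Azuma67}
K.~Azuma. Weighted sums of certain dependent random variables.
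\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Blanchard et~al.(2021)]{Blanchard21}
G.~Blanchard, A.~A. Deshmukh, \"U.~Dogan, G.~Lee, and C.~Scott. Domain
generalization by marginal transfer learning. \emph{JMLR}, 22, 2021.
arXiv:1711.07910.

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of
some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Fiedler(2026)]{Fiedler26}
C.~Fiedler. Statistical learning theory for distributional classification.
arXiv:2601.14818, 2026.

\bibitem[Fiedler et~al.(2024)]{Fiedler24}
C.~Fiedler, P.-F. Massiani, F.~Solowjow, and S.~Trimpe. On statistical learning
theory for distributional inputs. In \emph{ICML}, PMLR 235:13608--13632, 2024.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
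\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lopez-Paz(2016)]{LP16}
D.~Lopez-Paz. \emph{From Dependence to Causation}. PhD thesis, 2016.
arXiv:1607.03300.

\bibitem[Lopez-Paz et~al.(2015)]{LMST15}
D.~Lopez-Paz, K.~Muandet, B.~Sch\"olkopf, and I.~Tolstikhin. Towards a learning
theory of cause-effect inference. In \emph{ICML}, 2015. arXiv:1502.02398.

\bibitem[Maurer(2016)]{Maurer16}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In
\emph{ALT}, 2016. arXiv:1605.00251.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in
Combinatorics}, pp.~148--188. Cambridge University Press, 1989.

\bibitem[Meir and Zhang(2003)]{MZ03}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture
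algorithms. \emph{JMLR}, 4:839--860, 2003.

\bibitem[Rakhlin et~al.(2012)]{RSS12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and localize: from value to
algorithms. arXiv:1204.0870, 2012.

\bibitem[Szab\'o et~al.(2015)]{Szabo15}
Z.~Szab\'o, A.~Gretton, B.~P\'oczos, and B.~Sriperumbudur. Two-stage sampled
learning theory on distributions. In \emph{AISTATS}, 2015. arXiv:1402.1754.

\bibitem[Tolstikhin et~al.(2017)]{TSM17}
I.~Tolstikhin, B.~K. Sriperumbudur, and K.~Muandet. Minimax estimation of kernel
mean embeddings. \emph{JMLR}, 18, 2017. arXiv:1602.04361.

\end{thebibliography}

\appendix

\section{Measurability and Boundedness}\label{sec:measurability}

The space $\Hk$ is separable, since $\Z$ is separable and $z\mapsto k(z,\cdot)$
is continuous. For each $v\in\Hk$, the map
$P\mapsto\langle\mu_k(P),v\rangle=\int v\,\mathrm{d}P$ is continuous in the weak
topology, so $\mu_k$ is Borel measurable. Every supremum that we integrate is a
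supremum of continuous functions of finitely many embeddings and signs. It is
therefore lower semicontinuous, and hence measurable. Our bounds hold on
measurable events that do not depend on the choice of the minimizer $\fnt$.

If $R_n(\Fk)=\infty$, the risk bounds are trivial. Otherwise, from
$|f(h_i)-f(0)|\le\LF$ we get
\[
\sup_f|f(0)|\cdot\E\Bigl|\frac1n\sum_{i=1}^n\sigma_i\Bigr|\le R_n(\Fk)+\LF<\infty.
\]
Thus $\Fk$ is uniformly bounded on the unit ball, and the function $u$ and the
variables $V_i$ of Section~\ref{proof:main} are bounded.

\section{Proofs}

\subsection{Lemma~\ref{lemma:variance}}\label{proof:variance}

The vectors $k(z_j,\cdot)-\mu_k(P)$ are independent and centered, so their inner
products with one another have mean zero. Hence
\[
\bigl(\E\|\mu_k(P_S)-\mu_k(P)\|\bigr)^2\le\E\|\mu_k(P_S)-\mu_k(P)\|^2
=\frac{\E_{z\sim P}[k(z,z)]-\|\mu_k(P)\|^2}{m}.
\]
Dropping $\|\mu_k(P)\|^2$ gives the claim. \qed

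\subsection{Lemma~\ref{lemma:hoeffding}}\label{proof:hoeffding}

We recall the usual argument. The function
$\psi(\lambda)=\log\E e^{\lambda\xi}$ has $\psi(0)=0$ and $\psi'(0)=\E\xi$. Its
second derivative is the variance of $\xi$ under the probability with density
$e^{\lambda\xi-\psi(\lambda)}$. This variance is at most $b^2$, because $\xi$
stays within $b$ of the midpoint of the interval. Taylor's formula gives
$\psi(\lambda)\le\lambda\E\xi+\lambda^2b^2/2$. \qed

\subsection{Lemma~\ref{lemma:trade}}\label{proof:trade}

Let $w'=(h',l')$ be an independent copy of $w$. As $\Rp(f)=\E\,\ell_f(w')$, the
left-hand side of the lemma is at most
$A=\E\sup_f[u(f)+\ell_f(w')-\ell_f(w)]$. Swapping $w$ and $w'$ does not change
$A$, and adding the two expressions gives
\[
2A=\E\sup_{f,g}\bigl[u(f)+u(g)+(\ell_f-\ell_g)(w')-(\ell_f-\ell_g)(w)\bigr].
\]
We have $|(\ell_f-\ell_g)(w)|\le\Lp|f(h)-g(h)|$, and likewise for $w'$. So the
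bracket is at most $\frac12M(h')+\frac12M(h)$, where
\[
M(h)=\sup_{f,g}\bigl[u(f)+u(g)+2\Lp|f(h)-g(h)|\bigr].
\]
By the symmetry between $f$ and $g$ the absolute value may be removed, and the
supremum then splits in two:
\[
A\le\tfrac12\E M(h)
=\tfrac12\E\sup_f\bigl[u(f)+2\Lp f(h)\bigr]
+\tfrac12\E\sup_g\bigl[u(g)-2\Lp g(h)\bigr].
\]
This is the right-hand side of the lemma. \qed

\subsection{Theorem~\ref{thm:main}}\label{proof:main}

The blocks $W_i=(P_i,l_i,S_i,\sigma_i)$ are independent. Write $\E_i$ for the
expectation given $W_1,\dots,W_i$, and define
\begin{align}
D_i(f)&=\bigl[\Rp(f)-\ell_f(\hat w_i)\bigr]
-\bigl[\Rp(f^*)-\ell_{f^*}(\hat w_i)\bigr],&&1\le i\le n,\notag\\
V_i&=\E_i\sup_f\Bigl[\sum_{j\le i}D_j(f)+2\Lp\sum_{j>i}\sigma_jf(h_j)\Bigr],
&&0\le i\le n.\label{eq:V}
\end{align}
The definition of $R_n(\Fk)$ and the inequality $\Rpt(\fnt)\le\Rpt(f^*)$ control
the two ends of this process:
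\begin{equation}\label{eq:ends}
V_0\le2\Lp nR_n(\Fk),\qquad
V_n\ge\sum_{j=1}^nD_j(\fnt)\ge n\bigl(\Rp(\fnt)-\Rp(f^*)\bigr).
\end{equation}
To study step $i$, let $u(f)$ be the sum of the terms with $j\ne i$ in
\eqref{eq:V}. It does not involve $W_i$, and
\[
V_i=\E_i\sup_f\bigl[u(f)+D_i(f)\bigr],\qquad
V_{i-1}=\E_{i-1}\sup_f\bigl[u(f)+2\Lp\sigma_if(h_i)\bigr].
\]

\emph{Range.} Losses lie in $[0,B]$, so $D_i(f)$ is within $B$ of
$\Rp(f)-\Rp(f^*)$ for every $f$. Hence $V_i$ is within $B$ of
$\E_{i-1}\sup_f[u(f)+\Rp(f)-\Rp(f^*)]$, a number determined by
$W_1,\dots,W_{i-1}$.

\emph{Drift.} Replacing $\hat w_i$ by $w_i$ changes each $D_i(f)$ by at most
$2\Lp\LF\|\hat h_i-h_i\|$. By Lemma~\ref{lemma:variance}, applied given $P_i$,
this has mean at most $\varepsilon_i=2\Lp\LF/\sqrt{n_i}$. After the replacement,
the second bracket of $D_i(f)$, which does not involve $f$, has mean zero.
Therefore
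\[
\E_{i-1}V_i\le\E_{i-1}\sup_f\bigl[u(f)+\Rp(f)-\ell_f(w_i)\bigr]+\varepsilon_i
\le V_{i-1}+\varepsilon_i,
\]
where the second inequality is Lemma~\ref{lemma:trade}, applied given
$(W_j)_{j\ne i}$.

We finish in the manner of \citet{Hoeffding63} and \citet{Azuma67}. For
$\lambda>0$, Lemma~\ref{lemma:hoeffding} turns the range and the drift into
$\E_{i-1}e^{\lambda V_i}\le e^{\lambda(V_{i-1}+\varepsilon_i)+\lambda^2B^2/2}$.
By induction,
\[
\E e^{\lambda V_n}\le
\exp\Bigl(\lambda V_0+\lambda\sum_{i=1}^n\varepsilon_i+\frac{n\lambda^2B^2}2\Bigr).
\]
Take $\lambda=\sqrt{2\log(1/\delta)/(nB^2)}$. By Markov's inequality, with
probability at least $1-\delta$,
\[
V_n-V_0-\sum_{i=1}^n\varepsilon_i\le\frac{n\lambda B^2}2+\frac{\log(1/\delta)}\lambda
=B\sqrt{2n\log(1/\delta)}.
\]
Inserting \eqref{eq:ends} and dividing by $n$ gives \eqref{eq:main}. \qed

\subsection{Theorem~\ref{thm:sharp}}\label{proof:sharp}

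Choose $t$ with $a/2<t<1/\sqrt m$. Let $P$ be uniform on a square so large that
the function $h_0=\mu_k(P)$ is everywhere at most $(1/m-t^2)/2$. This is possible
because $\int_{\R^2}k(z,z')\,\mathrm{d}z'=\pi/\gamma$. Let $\M$ be the point mass
at $(P,+1)$. Since $k\ge0$ and $k(z,z)=1$, every sample has
$\|\hat h_i\|^2\ge1/m$, and so
\[
\|\hat h_i-h_0\|^2\ge\frac1m-\frac2m\sum_{z\in S_i}h_0(z)\ge t^2.
\]
Put $r(h)=\min(\|h-h_0\|,t)$, and let $\Fk$ consist of $f_1=-r$ and $f_2=r-a$.
Both are $1$-Lipschitz with values in $[-2,1]$, so $B=3$ is valid and
$\ell_f(h,+1)=1-f(h)$. Also
$R_n(\Fk)=a\,\E|\frac1n\sum_i\sigma_i|\le a/\sqrt n$. Finally,
\[
\Rp(f_1)=1,\qquad\Rp(f_2)=1+a,\qquad\Rpt(f_2)=1+a-t<1+t=\Rpt(f_1).
\]
Thus $f^*=f_1$ and $\fnt=f_2$, and the excess risk is $a$. \qed

\subsection{Theorem~\ref{thm:dependent}}\label{proof:dependent}

Let $D_i^\circ$ be $D_i$ with $w_i$ in place of $\hat w_i$, and let
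$d_i=\|\hat h_i-h_i\|$. As in \eqref{eq:ends},
\begin{equation}\label{eq:split}
n\bigl(\Rp(\fnt)-\Rp(f^*)\bigr)\le\sum_{i=1}^nD_i(\fnt)
\le\sup_f\sum_{i=1}^nD_i^\circ(f)+2\Lp\LF\sum_{i=1}^nd_i.
\end{equation}
Run the argument of Section~\ref{proof:main} with $D_i^\circ$, the blocks
$(P_i,l_i,\sigma_i)$, and $\varepsilon_i=0$. It bounds the supremum by
$2\Lp nR_n(\Fk)+B\sqrt{2n\log(2/\delta)}$ with probability at least
$1-\delta/2$.

For the last sum, condition on all the pairs $(P_j,l_j)$. Reveal the points of
$S_i$ in turn. One point moves $d_i$ by at most $2/n_i$, so each increment of the
conditional mean of $d_i$ is, given the earlier points, centered and confined to
an interval of that length. Applying Lemma~\ref{lemma:hoeffding} $n_i$ times
gives $\E e^{\lambda(d_i-\E d_i)}\le e^{\lambda^2/(2n_i)}$. Put
$s=\sum_in_i^{-1/2}$ and $p_i=n_i^{-1/2}/s$. By convexity of the exponential,
\[
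\E\exp\Bigl(\lambda\sum_i(d_i-\E d_i)\Bigr)
\le\sum_ip_i\,\E e^{\lambda(d_i-\E d_i)/p_i}\le e^{\lambda^2s^2/2}.
\]
Markov's inequality with $\lambda=\sqrt{2\log(2/\delta)}/s$, together with
Lemma~\ref{lemma:variance}, shows that with probability at least $1-\delta/2$,
\[
\sum_{i=1}^nd_i\le\sum_{i=1}^n\left(\sqrt{\frac{\E_{z\sim P_i}[k(z,z)]}{n_i}}
+2\sqrt{\frac{\log(2/\delta)}{2n_i}}\right).
\]
Both bounds hold at once with probability at least $1-\delta$. Substituting them
into \eqref{eq:split} and dividing by $n$ proves the theorem. \qed

\end{document}
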